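# A Pigeonhole Proof of the Learnability of External Contextual Languages with Boundedly Many Contexts and Bases

Claude

*Autonomous unpublished manuscript*

**Summary.** Grammatical Inference asks which classes of languages can be learned from examples. Becerra-Bonache showed that, over a finite alphabet, the External Contextual languages of arbitrary dimension with at most $q$ contexts and $m$ bases have finite elasticity, and are therefore identifiable in the limit from positive data. We give a simpler, self-contained proof of both conclusions. It rests on one observation: the lengths of $r$ rules cannot meet $r+1$ disjoint intervals. The same argument applies to Linear Simple Matrix grammars of arbitrary dimension with a bounded number of matrices.

## 1 Introduction

In Gold's model of learning from positive data [8], a learner receives the words of an unknown language one at a time and must eventually settle on a correct grammar. The main obstacle is overgeneralization, since no example refutes a guess that is too large.

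Becerra-Bonache [3], building on work with Yokomori [5], studied this problem for many-dimensional External Contextual grammars. These grammars can express the multiple agreements, crossed agreements and duplications found in natural languages [10]. Her strongest result [3, Theorem 5] says that bounding the numbers of contexts and bases gives finite elasticity, and hence learnability, even when the dimension is unbounded. Polynomial-time and iterative learning of grammars with a single base are studied in [13, 4].

Our goal is to prove that theorem as simply as possible, without assuming any earlier result. We fix notation (Section 2), discuss the earlier proofs (Section 3) and recall the grammars (Section 4). We then give the proof and extend it to matrix grammars (Section 5). Section 6 contains some final remarks.

## 2 Preliminaries

Throughout, $\Sigma$ is a fixed finite alphabet, $\lambda$ is the empty word, and $|w|$ is the length of $w$. For $W\subseteq\Sigma^*$, we write $W_{\le n}$ for the finite set $\{w\in W : |w|\le n\}$.

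**Definition 1** ([8]). A *text* for a language $L$ is an infinite sequence listing exactly the words of $L$, with repetitions and pauses allowed. A class is *identifiable in the limit from positive data* if there is an algorithm which, on every text for every language $L$ of the class, guesses a grammar after each entry, and from some point on always guesses the same grammar for $L$.

**Definition 2** ([15, 12]). A class has *infinite elasticity* if there are words $w_0,w_1,\dots$ and languages $L_1,L_2,\dots$ in the class such that
$$\{w_0,\dots,w_{k-1}\}\subseteq L_k \quad\text{and}\quad w_k\notin L_k \qquad\text{for all } k\ge1 .$$
Otherwise it has *finite elasticity*.

## 3 Finite Elasticity and the Number of Rules

We know of two earlier routes to the theorem.

The proof in [3] starts from an infinite sequence of grammars witnessing infinite elasticity. It extracts nested infinite subsequences whose grammars share larger and larger unions of minimal subgrammars, until the bound on the number of rules is exceeded. Unbounded dimension needs care here. Each of the bases $(w),(w,\lambda),(w,\lambda,\lambda),\dots$ generates $w$ minimally, so the finiteness of the set of minimal subgrammars [3, Lemma 1] must be read up to empty coordinates. Subgrammars of different dimensions must then be aligned before their unions are taken.

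The second route is Shinohara's general theorem on monotonic formal systems with a bounded number of rules [14], which is the closest earlier work. To apply it, one verifies that the systems that are minimal for a given finite sample define only finitely many languages. The theorem itself is proved by induction on the number of rules. Its inductive step distinguishes two cases, and in one of them builds a new infinite witness from a subsequence of the old one.

Both routes then obtain a learner from Wright's theorem on finite elasticity [15, 12], which in turn uses Angluin's tell-tale criterion [1].

We keep Shinohara's starting point, that short words need only short rules and that short rules give only finitely many languages (Lemma 1). We replace the rest of the combinatorics by a single use of the finite pigeonhole principle (Lemma 2). There are no minimal subgrammars, no subsequences, no induction on the number of rules and no case distinction. Grammars of different dimensions never have to be aligned.

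The tools are classical. Lemma 2 produces a characteristic sample in the sense of Angluin [2], for a set that need not belong to the class; such targets were studied by Kobayashi and Yokomori [9]. Finding an empty interval in a rapidly growing sequence is the device behind the gap theorem of complexity theory [6]. Our learner is a standard variant of identification by enumeration [8]. Our contribution is the use of an empty interval of *rule lengths* to obtain the sample directly.

## 4 P-dimensional External Contextual Grammars

Contextual grammars are due to Marcus [11], and their many-dimensional version is studied in [10]. For $p\ge1$, a *$p$-word* is a tuple $(x_1,\dots,x_p)$ of words over $\Sigma$. A *$p$-context* is a tuple $[(u_1,v_1),\dots,(u_p,v_p)]$ of pairs of words. Applying this context to this $p$-word gives
$$(u_1x_1v_1,\ \dots,\ u_px_pv_p).$$

**Definition 3.** An *External Contextual grammar* of dimension $p$ is a triple $G=(\Sigma,B,C)$, where $B$ is a finite set of $p$-words, called *bases*, and $C$ is a finite set of $p$-contexts. Its language $L(G)$ consists of the words $y_1\cdots y_p$ such that $(y_1,\dots,y_p)$ is obtained from a base by applying contexts of $C$ zero or more times.

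We allow $B=\emptyset$, in which case $L(G)=\emptyset$.

**Definition 4.** $Sec(*,q,m)$ is the class of languages generated by External Contextual grammars of any dimension with at most $q$ contexts and at most $m$ bases.

We call both bases and contexts *rules*. The *length* of a rule is the total number of occurrences of letters in it. We write $G|n$ for the grammar obtained from $G$ by deleting all rules of length greater than $n$.

## 5 The Case of Boundedly Many Rules

Fix $r\ge0$, and let $\mathcal G_r$ be the set of External Contextual grammars over $\Sigma$, of all dimensions, with at most $r$ rules.

### 5.1 Properties of grammars with at most $r$ rules

**Lemma 1.** *For every $n\ge0$:*

1. *$L(G)_{\le n}\subseteq L(G|n)\subseteq L(G)$ for every $G\in\mathcal G_r$;*
2. *there are only finitely many languages $L(G|n)$ with $G\in\mathcal G_r$.*

*Proof.* 1. Letters are never erased, so a word is at least as long as each rule used to derive it. This gives the first inclusion. The second holds because every rule of $G|n$ is a rule of $G$.

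2. The rules of $G|n$ contain at most $rn$ letters altogether, so letters occur in at most $rn$ coordinates. The other coordinates stay empty in every derivation. Deleting them, but keeping at least one coordinate, does not change the language. The resulting grammar has dimension at most $rn+1$ and rules of length at most $n$, and there are finitely many such grammars over $\Sigma$. ∎

**Lemma 2.** *For every $W\subseteq\Sigma^*$ there is an $N$ such that, for all $G\in\mathcal G_r$,*
$$W_{\le N}\subseteq L(G)\ \Longrightarrow\ W\subseteq L(G).$$

*Proof.* Choose $0=n_0<n_1<\dots<n_{r+1}=N$ so that, for $0\le k\le r$ and all $G\in\mathcal G_r$,
$$W_{\le n_{k+1}}\subseteq L(G|n_k)\ \Longrightarrow\ W\subseteq L(G|n_k). \tag{1}$$
This is possible because, given $n_k$, there are only finitely many languages $L(G|n_k)$. For each one that does not contain $W$, pick a word of $W$ that it misses, and take $n_{k+1}$ larger than $n_k$ and the lengths of the words picked.

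Let $G\in\mathcal G_r$ satisfy $W_{\le N}\subseteq L(G)$. Since $G$ has at most $r$ rules, one of the $r+1$ intervals $(n_k,n_{k+1}]$ contains the length of no rule. For this $k$ we have $G|n_{k+1}=G|n_k$, so Lemma 1 gives
$$W_{\le n_{k+1}}\subseteq L(G|n_{k+1})=L(G|n_k).$$
By (1), $W\subseteq L(G|n_k)\subseteq L(G)$. ∎

### 5.2 Learnability of $Sec(*,q,m)$ from positive data

**Theorem 1** ([3, Theorem 5]). *For all $q$ and $m$, the class $Sec(*,q,m)$ over a finite alphabet has finite elasticity and is identifiable in the limit from positive data.*

*Proof.* We use Lemma 2 with $r=q+m$.

*Finite elasticity.* Given any words $w_0,w_1,\dots$, take $N$ for the set $W=\{w_0,w_1,\dots\}$. The finite set $W_{\le N}$ lies in $\{w_0,\dots,w_{k-1}\}$ for some $k\ge1$. Every language of the class that contains $w_0,\dots,w_{k-1}$ therefore contains $W$, and in particular $w_k$.

*Identification.* Let $G_1,G_2,\dots$ be a computable list of the grammars with at most $q$ contexts and $m$ bases. At step $t$, the *candidates* are those among $G_1,\dots,G_t$ that generate all the examples seen. The learner guesses the first candidate that minimizes the number of generated words of length at most $t$, or $G_1$ if there is no candidate. This is effective, because any set $L(G)_{\le n}$ can be computed by searching the finitely many $p$-words with at most $n$ letters.

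Let $L$ be the target, let $G_e$ be its first grammar in the list, and take $N$ for $W=L$. For all large $t$:

- $G_e$ is a candidate;
- the examples include $L_{\le N}$, so every candidate generates all of $L$;
- each $L(G_i)$ with $i<e$ differs from $L$ on some word of length at most $t$.

Hence every candidate generates at least as many words of length at most $t$ as $G_e$ does, and every earlier candidate generates strictly more. So the learner guesses $G_e$. ∎

The learner works with any computable list of grammars from $\mathcal G_r$. Listing only those with dimension $p$, one base and $q$ contexts gives the following result, with all guesses of that form.

**Corollary 5.1** ([3, Corollary 5.2]). *For fixed $p,q\ge1$, the class of languages over $\Sigma$ generated by External Contextual grammars with dimension $p$, one base and $q$ contexts is identifiable in the limit from positive data.*

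### 5.3 Learnability of Linear Simple Matrix languages with at most $r$ matrices

The other learnability theorem of [3] concerns matrix grammars of fixed dimension. It is proved there by a translation into context-sensitive grammars and an appeal to Shinohara's theorem. Our argument covers it directly, and does not need the dimension to be fixed.

**Definition 5** (see [7, 3]). A *Linear Simple Matrix grammar* of dimension $p$ has a start symbol $S$, disjoint nonterminal alphabets $V_1,\dots,V_p$, and finitely many *matrices* of the forms
$$(S\to A_1\cdots A_p),\qquad (A_i\to x_i)_{1\le i\le p},\qquad (A_i\to x_iB_iy_i)_{1\le i\le p},$$
where $A_i,B_i\in V_i$ and $x_i,y_i\in\Sigma^*$. A derivation step applies all productions of one matrix simultaneously. The language consists of the words over $\Sigma$ derivable from $S$.

**Theorem 2.** *For every $r$, the class of languages over a finite alphabet generated by Linear Simple Matrix grammars of any dimension with at most $r$ matrices, start matrices included, has finite elasticity and is identifiable in the limit from positive data.*

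*Proof.* Take the matrices as rules, and let the length of a matrix be its number of occurrences of terminals. The proofs of Lemma 2 and Theorem 1 use only Lemma 1, a computable list of the grammars, and the computability of $L(G)_{\le n}$. The grammars can be listed, and $L(G)_{\le n}$ is computed by searching the finitely many sentential forms with at most $n$ terminals and at most $p$ nonterminals. Part 1 of Lemma 1 holds because terminals are never erased. It remains to check part 2.

At most $2r$ tuples of nonterminals $(A_1,\dots,A_p)$ or $(B_1,\dots,B_p)$ occur in the matrices of $G|n$. Keep the following coordinates, and delete the others:

- the first coordinate;
- the at most $rn$ coordinates in which a terminal occurs;
- for each pair of distinct tuples, one coordinate in which they differ.

A matrix other than a start matrix is applicable exactly when its left-hand tuple equals the tuple of nonterminals in the current sentential form. Distinct tuples remain distinct, so the same sequences of matrices are applicable after the deletion. No terminal has been deleted, so these sequences yield the same words.

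The new grammar has dimension at most $1+rn+2r^2$ and at most $r$ matrices, each of length at most $n$. Up to renaming nonterminals and discarding unused ones, there are finitely many such grammars. ∎

Taking $r=q'+1$, and listing only the grammars of dimension $p'$ with one start matrix and $q'$ further matrices, gives [3, Theorem 4].

## 6 Concluding Remarks

We have seen that the learnability of $Sec(*,q,m)$ comes from a gap in the lengths of the rules. The rules above the gap are too long to help with the examples whose lengths reach up to its upper end. The rules below the gap must therefore generate all those examples, and the gap was chosen wide enough that they then generate the whole target.

The argument gives no useful bound on the number $N$ in Lemma 2, and we make no claim that the learner is efficient. It would be interesting to know how small $N$ can be, in terms of the size of the target grammar, when the dimension is unbounded.
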